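# Universality of collusive game solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Harrington, Hobbs, Pang, Liu and Roch model tacit collusion by maximizing the Nash bargaining objective over the stationary outputs that grim trigger strategies sustain. They prove that this problem is convex for one market, under a condition on the capacities, and leave the case of several markets open. We show that, when the numbers of firms and markets are unrestricted, the problem is as general as polynomial optimization over a compact basic semialgebraic set. For every discount factor in $(0,1)$, any such polynomial program is reproduced, with all its local and global maximizers, by a Cournot game with linear demand, constant unit costs and plant capacities. The set of collusive solutions can therefore be homeomorphic to any nonempty compact semialgebraic set. For each fixed rational discount factor in $(0,1)$, deciding whether collusion can benefit every firm is complete for the existential theory of the reals, and so is deciding whether a given local solution can be improved. These results need only one plant that is idle at the Nash equilibrium. If no plant is idle, a linear program decides the first question.

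*Mathematics Subject Classification:* 90C26, 90C60, 91A20, 14P10

## 1. Introduction

Firms that meet period after period can hold their output below the Cournot–Nash level by threatening to return to it [7]. When they meet in several markets, as generators on a power grid do, each firm weighs this threat against its gain from cheating in all the markets together. Restraint in one market can then be paid for in another [3]. To predict the outcome, one needs to know which output vectors can be sustained and which of them the firms will choose.

Building on [9], Harrington, Hobbs, Pang, Liu and Roch [10] address both questions through the problem

$$\max_{q\in\Omega_\delta}\ \theta(q)\equiv\prod_{f\in\mathcal F}\bigl(\pi_f(q)-\pi_f^{\rm N}\bigr),\tag{1}$$

whose feasible region is the *collusive set*

$$\Omega_\delta\equiv\{q\in X:\ \pi_f(q)\ge(1-\delta)\pi_f^*(q_{-f})+\delta\pi_f^{\rm N}\quad\forall f\in\mathcal F\}.$$

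Here $X$ is the set of output vectors and $\delta$ is the discount factor. Firm $f$ has profit $\pi_f$, Nash profit $\pi_f^{\rm N}$, and best-response profit $\pi_f^*$. A point of $\Omega_\delta$ at which every firm earns more than its Nash profit is a *Pareto improvement*.

Three results of [10] concern us. First, the logarithmic form of (1) is a convex program when there is one market with linear demand and costs, provided that every firm with spare capacity has a large enough Nash profit. Second, a linear programming test is sufficient for a Pareto improvement to exist. Third, for several markets, where convexity is left unresolved, there are upper and lower bounding procedures. Their bounds nearly coincide on the test problems, which leaves room to hope that (1) has some hidden convex structure.

Earlier work gives partial evidence against this hope. Unequal costs make the profit possibility set of a cartel nonconvex [17], and the extension of (1) to transmission networks is a program with equilibrium constraints [12]. Joint profit maximization is NP-hard when demand may be any efficiently computable function [13]. Computing an equilibrium is PPAD-hard for general repeated games with three players [5], and for static Cournot networks with nonlinear demand [8]. In another direction, universality theorems in the spirit of Mnëv [15] show that equilibrium sets of finite games can be arbitrarily complicated [6, 11, 18]. Related decision problems are complete for $\exists\mathbb R$, the class of problems reducible in polynomial time to the existential theory of the reals [16]. This class contains NP. All these hardness and universality results use freedom in the payoff functions that a linear Cournot game does not offer. Such a game has a unique, easily computed Nash equilibrium, and its firms affect one another only through prices.

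Our main contribution is a universality theorem for (1) in the linear model, with no bound on the numbers of firms and markets. Given $\delta\in(0,1)$, a compact basic semialgebraic set $S$ and a polynomial $\varphi$, we construct a game whose Pareto improvements form a copy of $S$ times a cube. The local and global solutions of (1) in this game correspond exactly to the local and global maximizers of $\varphi$ on $S$. For rational $\delta$, the theorem yields two $\exists\mathbb R$-completeness results. We know of no earlier universality or $\exists\mathbb R$-hardness result for this model.

At the Nash equilibrium of our games, one plant is idle and all the others run at capacity. The idle plant cannot be dispensed with. We prove that the test of [10] is necessary as well as sufficient when no plant is idle, and that $\Omega_\delta$ is star-shaped when all plants run at capacity.

Two ingredients are borrowed. The reduction of polynomial systems to addition and inversion comes from [1, 2]. The use of two oppositely curved inequalities in place of one nonlinear equation is familiar from [1, 14]. The work here lies in realizing inversion exactly by incentive constraints while controlling the profit of every firm.

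Section 2 presents the model and treats games without idle plants. Section 3 encodes a polynomial system in a family of markets, and Section 4 adds the idle plant and determines the collusive set. Section 5 proves the universality theorem. Section 6 draws its geometric and computational consequences.

## 2. The linear Cournot model

A *linear Cournot game* has finitely many firms $f$ and markets $i$, with

$$\pi_f(q)=\sum_i q_{fi}\,(\alpha_i-Q_i-c_{fi}),\qquad Q_i=\sum_f q_{fi},\qquad X=\prod_{f,i}[0,K_{fi}].$$

This is the model of [10, Section 6.2], with the demand slopes scaled to one. Throughout, $\delta\in(0,1)$. A *local* or *global solution* of (1) is a Pareto improvement that maximizes $\theta$ on $\Omega_\delta$ locally or globally.

At the Nash equilibrium, $q^{\rm N}_{fi}$ is the projection of $\alpha_i-c_{fi}-Q_i^{\rm N}$ onto $[0,K_{fi}]$. Summing over $f$ gives a strictly monotone, piecewise linear equation for $Q_i^{\rm N}$. Thus $q^{\rm N}$ is unique, continuous in the data, and computable in polynomial time. A *plant* is a pair $(f,i)$ with $K_{fi}>0$. It is *idle* if $q_{fi}^{\rm N}=0$ and *capacitated* if $q_{fi}^{\rm N}=K_{fi}$. A market is *full* if all its plants are capacitated.

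### 2.1. The firms' slacks

The *slack* of firm $f$ is $s_f\equiv\pi_f-(1-\delta)\pi_f^*-\delta\pi_f^{\rm N}$. Thus $\Omega_\delta=\{q\in X:s_f(q)\ge0\ \forall f\}$, and

$$\pi_f-\pi_f^{\rm N}=s_f+(1-\delta)(\pi_f^*-\pi_f^{\rm N}).\tag{2}$$

Since $X$ is a box, each of these quantities is a sum over the plants of $f$. We mark the summands by a second index $i$.

The *premium* of market $i$ is $P_i\equiv Q_i^{\rm N}-Q_i$, the excess of its price over the Nash price. The *withholding* of a plant is $x_{fi}\equiv q_{fi}^{\rm N}-q_{fi}$. Its *marginal profit*, always taken at $q^{\rm N}$, is $\mu_{fi}\equiv\alpha_i-c_{fi}-Q_i^{\rm N}-q_{fi}^{\rm N}$.

**Proposition 1.** *Consider a capacitated plant $(f,i)$, and omit the indices on $K,\mu,x,P$. If $\mu+P-x\ge0$, as is always the case in a full market, then $\pi^*_{fi}-\pi^{\rm N}_{fi}=K(P-x)$ and*

$$s_{fi}=\delta K(P-x)-x(\mu+P)=(\delta K-x)(P+\mu+\delta K)-\delta K(\mu+\delta K).\tag{3}$$

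*Proof.* With the rivals' outputs fixed, the derivative of the plant's profit at output $K$ is $\mu+P-x$. Hence $K$ is the best response. The formulas follow from

$$\pi_{fi}^{\rm N}=K(\mu+K),\qquad \pi^*_{fi}=K(\mu+K+P-x),\qquad \pi_{fi}=(K-x)(\mu+K+P).$$

In a full market $\mu\ge0$, and $P-x$ is a sum of nonnegative withholdings. □

### 2.2. Games without idle plants

Proposition 3 of [10] states that a Pareto improvement exists if some $q\in X$ satisfies

$$\nabla s_f(q^{\rm N})^T(q-q^{\rm N})>0\qquad\forall f\in\mathcal F.\tag{4}$$

This condition can be checked by linear programming.

**Proposition 2.** *The following hold in a linear Cournot game.*

(a) *If no plant is idle, then a Pareto improvement exists if and only if* (4) *has a solution in $X$.*

(b) *If every plant is capacitated, then $\Omega_\delta$ is star-shaped about $q^{\rm N}$.*

*Proof.* Suppose that no plant is idle and that (4) has no solution. By the minimax theorem, there is a nonzero $w\ge0$ such that $\sum_fw_f\nabla s_f(q^{\rm N})^T(q-q^{\rm N})\le0$ on $X$. At $q^{\rm N}$ we have $\partial s_f/\partial q_{fi}=\mu_{fi}$ and, by Danskin's theorem, $\partial s_f/\partial q_{ti}=-\delta q_{fi}^{\rm N}$ for $t\ne f$. The output of every plant $(t,i)$ can be lowered, so

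$$w_t\mu_{ti}\ge\delta\sum_{f\ne t}w_fq_{fi}^{\rm N}.\tag{5}$$

Consider a market $i$ in which a firm $f$ of positive weight has a plant. If this is the only plant there, then $s_{fi}=\pi_{fi}-\pi_{fi}^{\rm N}\le0$, with equality only at the Nash output. Otherwise (5) gives $w_t\mu_{ti}>0$ for every other plant of the market, and then also for $t=f$. The market is therefore full, and (3) and (5) give

$$\sum_tw_ts_{ti}\le-P_i\sum_tw_tx_{ti}\le0,$$

again with equality only at the Nash outputs.

Every $q\in\Omega_\delta$ has $\sum_f w_fs_f(q)\ge0$, so it agrees with $q^{\rm N}$ in all these markets. The firms of positive weight then earn exactly their Nash profits. This proves (a).

If all markets are full, then $xP\ge0$ in (3). Hence $s_f(q^{\rm N}+\tau(q-q^{\rm N}))\ge\tau s_f(q)$ for $\tau\in[0,1]$, which proves (b). □

## 3. The core game

### 3.1. Motivation and conventions

In this section all markets are full, and we require each slack $s_f$ to reach a constant *target* $b_f$ in place of zero. We call $r_f\equiv s_f-b_f$ the *residual*. Section 4 will impose the targets by means of the idle plant.

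We specify a full market by the capacities $K$ and marginal profits $\mu>0$ of its plants. The unit costs are then $\alpha-Q^{\rm N}-K-\mu$, where $Q^{\rm N}$ is the total capacity. The intercept $\alpha$ is common to all markets and does not affect the slacks. It is chosen last, so large that all costs and prices are positive.

Some plants are designated *passive*. They share a large marginal profit $\Lambda$, fixed in Section 4, which will keep them at capacity. Let $X^\circ$ be the face of $X$ on which the passive plants withhold nothing. On $X^\circ$ the slacks do not depend on $\Lambda$. A firm *observes* market $i$ with coefficient $e>0$ if it has a passive plant of capacity $e/\delta$ there. By (3), this plant adds $eP_i$ to the firm's slack on $X^\circ$.

Observers supply linear inequalities between prices. The nonlinear relation will come from two firms that share a market: by (3), moving output from one to the other transfers slack at a rate that depends on the price.

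Fix the constants

$$\chi=\frac{\delta(1-\delta)}8,\qquad M=\frac{100}{\chi},\qquad \bar y=1+\frac{\chi}{10},\qquad g=\frac{3\delta}8+\frac3M.$$

Note that $M\ge3200$ and $\delta M\ge800$. Let $\varphi,p_1,\dots,p_l$ be real polynomials, and let

$$S=\{\xi\in[-1,1]^d:\ p_1(\xi)\ge0,\dots,p_l(\xi)\ge0\}.\tag{6}$$

Up to scaling, this is an arbitrary compact basic semialgebraic set. The next result is a variant of the normal form in [1, 2].

**Proposition 3.** *Let $\varrho=1-1/\bar y$. There is a set $\mathcal V\subseteq[1/\bar y,\bar y]^m$, defined by finitely many equations of the form*

$$\sum_{j=1}^m\bigl(e_{j1}Y_j+e_{j2}/Y_j\bigr)=e_0,\tag{7}$$

*such that $\xi_j=(Y_j-1)/\varrho$, $j\le d$, defines a bijection from $\mathcal V$ onto $S$ with a polynomial inverse. Moreover, $Y_m=1+t_0\varphi(\xi)$ on $\mathcal V$ for a constant $t_0>0$.*

*Proof.* Start with $Y_1,\dots,Y_d$. Call a polynomial in $\xi$ *available* if the equations written so far express it as an affine function of the variables $Y_j$. Affine combinations of available polynomials are available.

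If $p$ is available, choose a rational $t>0$ with $|tp|\le\varrho$ on $[-1,1]^d$. Add three variables and the equations

$$Y'=1+tp,\qquad Y''=1-tp,\qquad 1/Y'+1/Y''=2/Y'''.$$

They force $Y'''=1-t^2p^2$, so $p^2$ becomes available. All three values lie in $[1/\bar y,\bar y]$ when $\xi\in[-1,1]^d$. Since $4pp'=(p+p')^2-(p-p')^2$, any polynomial can be made available.

For each $p$ among $p_1,\dots,p_l$ and $1\pm\xi_j$, add a variable equal to $1/\bar y+tp$, with $t$ as above. Its lower bound forces $p(\xi)\ge0$, and it is in range for $\xi\in S$. Finally, add $Y_m=1+t_0\varphi$, with $t_0$ chosen in the same way. □

### 3.2. Cells

Each variable of $\mathcal V$ is represented by a *cell*. A cell consists of two *blocks*, one with parameter $\lambda=0$ and one with $\lambda=2$, together with sixteen *monitors*.

Let $k,a\in\{1,2\}$ and write $k'=3-k$. A block has a *leader* $L$, two *helpers* $H_k$, four markets $A_{ka}$ and two markets $B_k$. An asterisk refers to the other block of the same cell. A block also has parameters $g_1,g_2\in\{0,g\}$. Put

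$$K_a=a/8,\qquad \gamma_a=1+(2\delta-1)K_a,$$

$$\nu_k=3\lambda+g_k-2\bar y-\gamma_1-\gamma_2-3/M,\qquad \beta_k=\bar y(\bar y+\nu_k-g_k)+3\lambda/M.$$

Then $|\nu_k|\le5$. Table 1 lists the plants of the block that are not passive.

**Table 1.** The nonpassive plants of a block

| Firm | Market | Capacity | Marginal profit |
|---|---|---|---|
| $H_k$ | $A_{ka}$ | $K_a$ | $1-(1+\delta)K_a$ |
| $L$ | $A_{ka}$ | $K_a$ | $M+1-(1+\delta)K_a$ |
| $L$ | $B_k$ | $1$ | $2M+\nu_k$ |

In addition, $H_k$ observes $A_{k'1}$ with coefficient $3/M$. The leader observes $B_k^*$ with coefficient $g_k$ whenever $g_k>0$. For each $k$, pair each of the four markets $A_{ka},A^*_{ka}$ with each of $B_k,B_k^*$. Each pair has one monitor, which observes both markets with coefficient $1$.

On $X^\circ$ we use the coordinates

$$y_{ka}=1-K_a+P_{A_{ka}}\in[\tfrac34,\tfrac54],\qquad z_k=P_{B_k}\in[0,1],\qquad u_{ka}=\delta K_a-x_{H_k,A_{ka}}\in[-\tfrac14,\tfrac14],$$

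and we write $v_{ka}=y_{ka}+z_k-\bar y$. By (3), up to additive constants, market $A_{ka}$ contributes $u_{ka}y_{ka}$ to the slack of $H_k$ and $(\gamma_a-y_{ka}-u_{ka})(y_{ka}+M)$ to that of $L$. Market $B_k$ contributes $-z_k(z_k+2M+\nu_k)$ to the slack of $L$. We may therefore choose the targets so that

$$r_{H_k}=u_{k1}y_{k1}+u_{k2}y_{k2}+\frac3M(y_{k'1}-\lambda),\tag{8}$$

$$r_L=\sum_{k,a}\Bigl[(\gamma_a-y_{ka})y_{ka}-u_{ka}(y_{ka}+M)-Mv_{ka}\Bigr]+\sum_k\Bigl[g_kz_k^*-z_k(z_k+\nu_k)+\beta_k\Bigr].\tag{9}$$

The target of a monitor whose markets have coordinates $y$ and $z$ is chosen so that its residual is $y+z-\bar y$.

**Proposition 4.** *The following hold for a cell on $X^\circ$.*

(a) *If $\varepsilon\ge0$ and all residuals are at least $-\varepsilon$, then all are at most $150M\varepsilon$.*

(b) *All residuals vanish if and only if there are $y_1,y_2\in[1/\bar y,\bar y]$ with $y_1y_2=1$ such that, in both blocks,*

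$$y_{ka}=y_k,\qquad z_k=\bar y-y_k,\qquad u_{k1}+u_{k2}=U_k\equiv-\frac{3(y_{k'}-\lambda)}{My_k}.\tag{10}$$

*For any such $y_1,y_2$, the four variables $u_{k2},u^*_{k2}$ range independently over closed intervals. These intervals contain $[-\chi/2,\chi/2]$, and their endpoints are continuous in $y_1$.*

*Proof.* In one block, let $\omega_k=u_{k2}/y_{k1}$, so that $|\omega_k|\le1/3$. Using $y_{k2}-y_{k1}=v_{k2}-v_{k1}$, we obtain from (8) and (9) the identity

$$r_L+\sum_k\Bigl(1+\frac M{y_{k1}}\Bigr)r_{H_k}+M\sum_k\bigl[(1+\omega_k)v_{k1}+(1-\omega_k)v_{k2}\bigr]=\Phi,\tag{11}$$

where

$$\Phi=\sum_k\Bigl[\sum_a(\gamma_a-y_{ka})y_{ka}+g_kz_k^*-z_k(z_k+\nu_k)+\beta_k+\Bigl(\frac3M+\frac3{y_{k'1}}\Bigr)(y_{k1}-\lambda)\Bigr].$$

Call the coordinates *consistent* if $y_{ka}=y^*_{ka}=y_k$ and $z_k=z_k^*=\bar y-y_k$ for some $y_1,y_2\in[\frac34,\frac54]$. At a consistent point, the definitions of $\nu_k$ and $\beta_k$ give

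$$\Phi=3\sum_k(y_k-\lambda)\Bigl(\frac1{y_{k'}}-y_k\Bigr)=\pm R_\lambda\,(1-y_1y_2),\qquad R_\lambda\equiv3\sum_k\frac{|y_k-\lambda|}{y_{k'}}\in[3,10].\tag{12}$$

The sign is positive for $\lambda=0$ and negative for $\lambda=2$. Thus the two blocks impose opposite inequalities on $y_1y_2$.

To prove (a), let $V$ be the sum of the eight numbers $|v_{ka}|,|v^*_{ka}|$. The $v_{ka}$ and $v_{ka}^*$ are the residuals of the monitors that stay within one block. The monitors of $(A_{ka},B_k^*)$ and $(A_{ka}^*,B_k)$ have residuals that sum to $v_{ka}+v_{ka}^*$. Hence every monitor has a residual of absolute value at most $V+\varepsilon$. Let $y_k$ be the value of $y_{k1}$ in the block with $\lambda=0$. Every $y$- and $z$-coordinate is then within $2(V+\varepsilon)$ of its value at the consistent point defined by $y_1,y_2$.

When the $y$-coordinates lie in $[\frac34,\frac54]$ and the $z$-coordinates in $[-1,1]$, the partial derivatives of $\Phi$ in $y_{k1},y_{k2},z_k,z_k^*$ are bounded in absolute value by $13,2,7,1$, respectively. So $\Phi$ differs from the value (12) by at most $100(V+\varepsilon)$.

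Divide (11) by $R_\lambda$ and add over the two blocks. The terms $\pm(1-y_1y_2)$ cancel, and the right-hand side is at most $67(V+\varepsilon)$. The left-hand side is a combination of fourteen residuals with coefficients in $[1/10,M/2]$, and the coefficients of the eight monitors are at least $M/15$. Each residual satisfies $r\ge|r|-2\varepsilon$. Therefore

$$\frac1{10}\sum_{\text{leaders, helpers}}|r_f|+\frac M{15}V\le67(V+\varepsilon)+14M\varepsilon.$$

Since $67\le M/30$, the sum over leaders and helpers is at most $150M\varepsilon$, and $V\le450\varepsilon$. Every monitor thus has residual at most $451\varepsilon$, and (a) follows.

For (b), the monitors' residuals vanish exactly at consistent points. At such a point, the helpers' residuals vanish exactly when the last equation of (10) holds. By (11) and (12), the leaders' residuals then vanish exactly when $y_1y_2=1$. The bounds $z_k\ge0$ give $y_k\le\bar y$, and hence $y_k\ge1/\bar y$.

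Conversely, fix such $y_1,y_2$. Then $z_k\in[0,1]$, $|y_k-1|\le\chi/10$ and $|U_k|\le5/M=\chi/20$. The withholdings of the helper and the leader in $A_{ka}$ are

$$\delta K_a-u_{ka}\qquad\text{and}\qquad(1-\delta)K_a+(y_k-1)+u_{ka}.\tag{13}$$

It remains to require that these lie in $[0,K_a]$. With $u_{k1}=U_k-u_{k2}$, this confines $u_{k2}$ to a closed interval whose endpoints are continuous in $y_1$. Since $\min(\delta,1-\delta)K_a\ge\chi$, the interval contains $[-\chi/2,\chi/2]$. □

### 3.3. Joining the cells

The *core game* has one cell for each variable $Y_j$. We take $g_k=g$ everywhere, with one exception that will encode the objective: $g_1=0$ in the block $\lambda=0$ of cell $m$.

Each equation (7) has two *inspectors*. For each $j,k$, the first inspector looks at the block $\lambda=0$ of cell $j$. It observes $A_{k1}$ with coefficient $e_{jk}$ if $e_{jk}>0$, and $B_k$ with coefficient $-e_{jk}$ if $e_{jk}<0$. With a superscript marking the cell, its target is chosen so that its residual is

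$$\sum_{j,k}e_{jk}\,y^{j}_{k1}-e_0+\sum_{j,k}\max(-e_{jk},0)\,v^{j}_{k1}.\tag{14}$$

The second inspector is defined in the same way from the negated equation.

Let $n$ be the number of core firms, and let $\mathcal Z\subseteq X^\circ$ be the set where all their residuals vanish. By Proposition 4(b) and (14), $\mathcal Z$ consists of the points of $X^\circ$ that satisfy (10) in every cell $j$ with $(y_1,y_2)=(Y_j,1/Y_j)$, for some $Y\in\mathcal V$. Rescaling the $4m$ intervals gives a homeomorphism

$$\mathcal Z\cong S\times[0,1]^{4m}.\tag{15}$$

Write $I_f$ for the value of $\pi_f^*-\pi_f^{\rm N}$ in the core game.

**Proposition 5.** *There is a number $\kappa\ge1$ for which the following hold in the core game.*

(a) *For each point of $X^\circ$ there are weights $w_f\in[1,\kappa]$ with $\sum_fw_fr_f\le0$ at that point. In particular, if all residuals are nonnegative, the point lies in $\mathcal Z$.*

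(b) *There are fixed weights $\bar w_f\in[1,\kappa]$ with $\sum_f\bar w_fs_f\le-\|x\|_1$ on $X^\circ$.*

(c) *On $\mathcal Z$ we have $I_f=\bar I_f+J_f$, where the $\bar I_f$ are constants and $J_f=0$ for monitors and inspectors. In each block,*

$$J_{H_k}=\frac38(y_k-1)+\frac{U_k+u_{k2}}8+\frac3{\delta M}(y_{k'}-1),\qquad J_L=\Delta-J_{H_1}-J_{H_2},\tag{16}$$

*where $\Delta=(g/\delta)(Y_m-1)$ in the exceptional block and $\Delta=0$ in all others.*

*Proof.* For (a), let $\varepsilon=\max(0,-\min_fr_f)$. The residuals of the two inspectors of an equation sum to $\sum_{j,k}|e_{jk}|v^j_{k1}$. By Proposition 4(a), every residual is therefore at most $\kappa_0\varepsilon$, where

$$\kappa_0=1+150M\Bigl(1+\sum|e_{jk}|\Bigr)$$

and the sum runs over all coefficients of all equations. Give weight $n\kappa_0$ to a firm with the least residual, and weight $1$ to the others.

For (b), drop the terms $-xP$ from (3) and add the slacks of all leaders and helpers. The coefficient of a helper's withholding is at most $\frac14-\frac12+\frac3M$. The coefficient of a leader's withholding is at most $1-M$. So this sum is at most $-\|x\|_1/5$. The slacks of the monitors and inspectors total at most $C_0\|x\|_1$, where $C_0$ is the sum of their observation coefficients. Give these firms weight $1$ and the others weight $5(C_0+1)$. Then $\kappa=\max(n\kappa_0,5C_0+5)$ serves for both (a) and (b).

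For (c), a monitor or inspector has $\delta I_f=s_f=b_f$ on $\mathcal Z$. The formula for $J_{H_k}$ follows from Proposition 1 and (13). The leader and the helper have equal capacities in $A_{ka}$, so their plants there contribute $K_aP_{A_{ka}}$ to $I_L+I_{H_k}$, however the withholding is divided. Adding the passive plants, we get

$$I_L+I_{H_1}+I_{H_2}=\text{constant}+\sum_k\Bigl(\frac38+\frac3{\delta M}-\frac{g_k}\delta\Bigr)(y_k-1).$$

By the definition of $g$, the last sum is $\Delta$. □

## 4. The collusive set

We now add one firm, the *entrant* $0$, and two markets $E$ and $G$. The entrant can earn a profit in $E$ only if the core firms almost vacate that market. It repays them by withholding output in $G$. We shall see that this exchange is either absent or complete, and that when complete it imposes the targets. From here on, $s_f^{\rm c}$ is the slack from the core markets, $r_f=s_f^{\rm c}-b_f$, and $s_f$ is the slack in the whole game.

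### 4.1. The entrant

Let $\bar I=\max_f\bar I_f$ and $o_f=\delta(\bar I-\bar I_f)\ge0$. These offsets will equalize the firms' gains in Section 5. Define

$$\rho=\frac{1-\delta}4,\qquad\eta=\frac{\delta\rho^2}4,\qquad \bar P=n-\frac\rho2,\qquad C=n+\max_f(|b_f|+o_f),$$

$$Z=4(C+\kappa n),\qquad Z_f=Z+o_f,\qquad h_f=Z_f+b_f-(1-\delta)\bar P.$$

Then $Z\le Z_f\le2Z$ and $|h_f-Z|\le C$.

In market $E$, each core firm $f$ has a capacitated plant with capacity $1$ and marginal profit $h_f-\delta\ge1$. Its unit cost is thus $\alpha-n-1-(h_f-\delta)$. The entrant has a plant with capacity $\rho/2$ and unit cost $\alpha-\rho$. The Nash price is $\alpha-n$, so the entrant's plant is idle. No plant in $E$ is passive.

Market $G$ is full. The entrant has a plant there with capacity $\eta$ and marginal profit $1-\eta$. Each core firm $f$ observes $G$ with coefficient $Z_f/\eta$.

Let $t_f$ be the withholding of core firm $f$ in $E$. Put $T=\sum_ft_f$ and $D=n-T$. Let $q_0$ be the entrant's output in $E$, so that $P_E=T-q_0$. Let $\sigma$ be its withholding in $G$, and put $\tau=1-\sigma/\eta\in[0,1]$. We say that the exchange is *complete* if

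$$D=0,\qquad q_0=\rho/2,\qquad\tau=0.$$

Proposition 1 applies to the core firms in $E$, because $P_E-t_f\ge-\rho/2$. On $X^\circ$ we therefore have

$$s_f=s_f^{\rm c}+(\delta-t_f)P_E-t_fh_f+Z_f\sigma/\eta,\tag{17}$$

$$s_0=q_0(\rho-D-q_0)-\frac{1-\delta}4\max(\rho-D,0)^2-\sigma(1-\eta+\sigma).\tag{18}$$

If the exchange is complete, these reduce to $s_f=r_f$ and $s_0=0$.

**Proposition 6.** *Let $\kappa'=6\kappa nZ/\eta$. For each $q\in X^\circ$ there are weights in $[1,\kappa']$, one for each of the $n+1$ firms, such that the weighted sum of the slacks at $q$ is nonpositive. The sum is negative unless $q=q^{\rm N}$ or the exchange is complete.*

*Proof.* Suppose first that $D\le\rho$. We can rewrite (17) as

$$s_f=r_f+(t_f-\delta)(\bar P-P_E)+(1-t_f)(\bar P+h_f)-Z_f\tau.$$

Here $0\le t_f-\delta\le1$, $\bar P-P_E\le D$ and $0\le1-t_f\le D$. Since $1+n+C\le Z/2$, it follows that

$$s_f\le r_f+\tfrac32ZD-Z\tau.$$

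With $e=q_0-(\rho-D)/2$, equation (18) becomes

$$s_0=\eta(1-D/\rho)^2-e^2-\eta(1-\tau)(1-\eta\tau)\le\eta(2\tau-4D)-e^2.$$

The inequality uses $(1-D/\rho)^2\le1-D/\rho\le1-4D$ and $(1-\tau)(1-\eta\tau)\ge1-2\tau$.

Take the weights $w_f$ of Proposition 5(a), let $W$ be their sum, and put $w_0=2WZ/(5\eta)\in[1,\kappa']$. Then

$$w_0s_0+\sum_fw_fs_f\le-\frac{WZ}{10}(D+2\tau)-w_0e^2.$$

The right-hand side is nonpositive, and it vanishes only if the exchange is complete.

Suppose next that $D>\rho$. Then (18) gives $s_0\le-q_0^2-\sigma/2$. Since $-1\le P_E\le T$, equation (17) gives

$$s_f\le s_f^{\rm c}+T-(Z-C-1)t_f+2Z\sigma/\eta.$$

Take the weights $\bar w_f$ of Proposition 5(b), and give the entrant weight $\kappa'$. Since $Z-C-1\ge\kappa n+1$,

$$\kappa's_0+\sum_f\bar w_fs_f\le-\|x^{\rm c}\|_1-T-\kappa nZ\sigma/\eta-\kappa'q_0^2,$$

where $x^{\rm c}$ lists the withholdings in the core markets. The right-hand side is nonpositive, and it vanishes only at $q^{\rm N}$. □

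### 4.2. The passive plants

None of the quantities above depends on $\Lambda$. Let $K_{\max}$ be the largest capacity in the game, and set

$$\Lambda=1+(n+1)\kappa'K_{\max}.$$

Let $\Omega^+$ be the set of points of $X^\circ$ at which the exchange is complete and the core outputs lie in $\mathcal Z$.

**Proposition 7.** *We have $\Omega_\delta=\{q^{\rm N}\}\cup\Omega^+$, and all slacks vanish on this set.*

*Proof.* All slacks vanish at $q^{\rm N}$ and, by (17) and (18), on $\Omega^+$.

Conversely, let $q\in\Omega_\delta$. Let $q^\circ\in X^\circ$ be obtained by returning all passive plants to capacity. Let $N_f$ be the total withholding at the passive plants of firm $f$, and let $N=\sum_f N_f$. Passive plants occur only in full markets. By (3), a unit of passive withholding raises the slack of any plant in its market by at most $K_{\max}$, and it costs its owner at least $\Lambda$. Thus

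$$0\le s_f(q)\le s_f(q^\circ)+K_{\max}N-\Lambda N_f$$

for every firm, including the entrant.

Sum these inequalities with the weights that Proposition 6 assigns to $q^\circ$. The result is $0\le((n+1)\kappa'K_{\max}-\Lambda)N=-N$, so $q=q^\circ$. Proposition 6 now shows that $q=q^{\rm N}$ or the exchange is complete. In the latter case $r_f=s_f\ge0$ for all core firms, and Proposition 5(a) gives $q\in\Omega^+$. □

## 5. The collusive optimization problem

It remains to evaluate the bargaining objective on $\Omega^+$. By (2) and (16), the free variables $u_{k2}$ move profit between a leader and its helpers without changing any price or slack. Bargaining will use them to equalize the three gains, so that only their sum matters. This is why each helper shares two markets with its leader.

**Theorem 1.** *Let $\delta\in(0,1)$, let $S$ be a possibly empty set of the form* (6), *and let $\varphi$ be a polynomial. There is a linear Cournot game, with one idle plant and all other plants capacitated, for which the following hold. In these statements $\Xi(q)\in\mathbb R^d$ is an affine function of the prices, and $\Psi$ is a rational map without poles on $S$.*

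(a) *The point $q^{\rm N}$ is isolated in $\Omega_\delta$, and $\Omega^+=\Omega_\delta\setminus\{q^{\rm N}\}$ is the set of Pareto improvements. For some $m$, there is a homeomorphism $\Omega^+\to S\times[0,1]^{4m}$ whose first component is $\Xi$.*

(b) *For each $\xi\in S$, the point $\Psi(\xi)$ is the unique maximizer of $\theta$ on $\{q\in\Omega^+:\Xi(q)=\xi\}$. There are constants $C_1>0$ and $C_2$ such that*
$$\theta(\Psi(\xi))=C_1\bigl(C_2+\varphi(\xi)\bigr)^3.$$

(c) *The map $\Psi$ takes the set of local maximizers of $\varphi$ on $S$ homeomorphically onto the set of local solutions of* (1). *The same holds for strict local maximizers and for global maximizers.*

(d) *If $\delta$ and all coefficients are rational, then the game, $\Xi$ and $\Psi$ are defined over $\mathbb Q$. If in addition all the polynomials have degree at most two, then these objects can be computed in polynomial time.*

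*Proof.* Take the game of Sections 3 and 4. Let $\Xi_j=(y_{11}-1)/\varrho$, where $y_{11}$ is read in the block $\lambda=0$ of cell $j$. Proposition 7 and (15) give the homeomorphism. The point $q^{\rm N}$ is isolated because $D=n$ there and $D=0$ on $\Omega^+$.

On $\Omega^+$ all slacks vanish. By (2), the entrant gains $(1-\delta)\rho^2/4>0$. By (2) and Propositions 1 and 5(c), a core firm gains

$$\pi_f-\pi_f^{\rm N}=(1-\delta)\bigl(I_f+\bar P-1+Z_f/\delta\bigr)=(1-\delta)(\Gamma+J_f),\tag{19}$$

where $\Gamma=\bar I+\bar P-1+Z/\delta>0$. The gain is positive because $I_f\ge0$. This proves (a).

By (16) and (19), $\theta$ is a positive constant times the product, over all blocks, of

$$(\Gamma+J_{H_1})(\Gamma+J_{H_2})(\Gamma+\Delta-J_{H_1}-J_{H_2}).\tag{20}$$

Fix $\xi\in S$. The fiber of $\Xi$ over $\xi$ is a box in the variables $u_{k2}$. All factors in (20) are positive and affine on this box, and each $J_{H_k}$ is a nonconstant function of its own variable $u_{k2}$ alone. Hence $\log\theta$ is strictly concave on the fiber.

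By the inequality of arithmetic and geometric means, (20) is at most $(\Gamma+\Delta/3)^3$. Equality holds exactly when $J_{H_1}=J_{H_2}=\Delta/3$, that is, when

$$u_{k2}=\frac{8\Delta}3-3(y_k-1)-\frac{24}{\delta M}(y_{k'}-1)-U_k.\tag{21}$$

Since $\delta M\ge800$, the right-hand side has absolute value at most

$$(1.01+3+0.03)\frac{\chi}{10}+\frac{\chi}{20}<\frac\chi2.$$

By Proposition 4(b), equation (21) therefore defines a point of the fiber. Call it $\Psi(\xi)$. Its coordinates are polynomials in the $Y_j$ and $1/Y_j$, so $\Psi$ is rational and has no poles on $S$. We have $\Delta=0$ in all blocks but one, where $\Delta=(gt_0/\delta)\varphi(\xi)$. This proves (b).

A local solution $q$ is a local maximizer on its fiber, so concavity gives $q=\Psi(\Xi(q))$. The function $\theta\circ\Psi$ is a strictly increasing function of $\varphi$. As $\Psi$ is continuous, $\Xi(q)$ is a local maximizer of $\varphi$. The converse follows from the continuity of $\Xi$ and the inequality $\theta(q)\le\theta(\Psi(\Xi(q)))$, which is strict off $\Psi(S)$. The same arguments apply to strict and to global maximizers. Since $\Xi\circ\Psi$ is the identity on $S$, this proves (c).

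For quadratic polynomials, Proposition 3 squares only the forms $\xi_j$ and $\xi_j\pm\xi_k$, and one may take $t=\varrho/(1+\|p\|_1)$, where $\|p\|_1$ is the sum of the absolute coefficients of $p$. Each variable yields 22 firms and 12 markets, and each equation yields two firms. All remaining data come from explicit formulas of bounded depth in sums, products, quotients and maxima. This proves (d). □

## 6. Consequences

### 6.1. The shape of the solution set

The games of Theorem 1 are finely tuned, since every incentive constraint binds. Part (c) below shows that a complicated collusive set survives when the tuning is disturbed.

**Corollary 1.** *Let $\delta\in(0,1)$, and let $S$ be any nonempty compact semialgebraic set.*

(a) *There is a linear Cournot game whose set of global solutions is homeomorphic to $S$. All these solutions give the same vector of profits.*

(b) *If $\delta$ is rational and $\xi_0$ is a real algebraic number, there is a linear Cournot game with rational data whose global solution is unique and has coordinates that generate $\mathbb Q(\xi_0)$.*

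(c) *Arbitrarily near the game in* (a), *there is a nonempty open set of values of the discount factor, intercepts, costs and plant capacities for which the collusive set retracts onto a copy of $S$. All incentive constraints hold strictly on this copy.*

*Proof.* The set $S$ is homeomorphic to a finite simplicial complex [4, Chapter 9]. Such a complex has the form (6): take $\xi\ge0$ and $\sum_j\xi_j=1$, together with $\prod_{j\in J}\xi_j=0$ for every nonface $J$. So we may assume that $S$ has this form. Theorem 1 with $\varphi=0$ gives (a), the profits being constant because all $J_f$ vanish on $\Psi(S)$.

For (b), scale $\xi_0$ into $[-1,1]$ by a nonzero rational factor. Define $\{\xi_0\}$ by its minimal polynomial and a rational isolating interval, and apply parts (c) and (d) of the theorem.

For (c), measure outputs as fractions of capacity. Then $X$ is a fixed cube, and the slacks are jointly continuous in the outputs and the data. There is a retraction $R$ onto $S$ from an open neighborhood of $S$ [4, Chapter 9]. Choose disjoint open sets $O\supseteq\Omega^+$ and $O'\ni q^{\rm N}$ such that $R\circ\Xi$ is defined on $O$. By compactness, the collusive set lies in $O\cup O'$ for all data near the original data.

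Now raise $\delta$ slightly. Since $\partial s_f/\partial\delta=\pi_f^*-\pi_f^{\rm N}>0$ on $\Psi(S)$, all slacks become positive there. They stay positive under all sufficiently small further changes of the data. For such data, the map that equals $\Psi\circ R\circ\Xi$ on $O$ and a fixed point of $\Psi(S)$ on $O'$ is the required retraction. □

The hypothesis in the convexity result [10, Proposition 4] restricts only firms with spare capacity. It is vacuous when all plants are capacitated. For several markets, Proposition 2(b) shows that star-shapedness survives in that case. The next result shows how far the set can still be from convex.

**Proposition 8.** *Let $\delta\in(0,1)$, and let $S$ be a nonempty set of the form* (6). *There is a linear Cournot game with all plants capacitated in which the maximizers of a linear function over $\Omega_\delta$ form a set homeomorphic to $S$ times a cube.*

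*Proof.* In Section 4.1, replace the idle plant by a capacitated plant with capacity $1$ and marginal profit $1$, so that $E$ is full. Put $\bar P=n$ in the definition of $h_f$. Consider the face of $X^\circ$ on which the new plant runs at capacity, $t_f=1$ for all core firms, and $\sigma=\eta$. On this face, (3) gives $s_0=\delta n-\eta>0$ and $s_f=r_f$. By Proposition 5(a), the face meets $\Omega_\delta$ in a copy of the nonempty set $\mathcal Z$. Every face of the box $X$ is the set of maximizers of a linear function, so (15) completes the proof. □

### 6.2. Limits on bounding procedures

We use the following theorem of [1]. It is $\exists\mathbb R$-complete to decide whether a system of equations of the forms $x=1$, $x+y=z$ and $xy=1$ has a solution with all variables in $[1/2,2]$.

**Corollary 2.** *Fix a rational $\delta\in(0,1)$. For linear Cournot games with rational data, the following problems are $\exists\mathbb R$-complete, even when one plant is idle and all others are capacitated.*

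(a) *Decide whether a Pareto improvement exists.*

(b) *Given a rational Pareto improvement $q^0$, decide whether some $q\in\Omega_\delta$ has $\theta(q)>\theta(q^0)$. Hardness holds even when $q^0$ is a strict local solution.*

*Proof.* The Nash equilibrium can be computed in polynomial time, and best responses are characterized by linear complementarity conditions. Both questions can thus be written as existential sentences of polynomial length.

After an affine change of variables, an instance of the problem from [1] is a system of equations $p_k(\xi)=0$ of degree at most two on $[-1,1]^d$. Let $S$ be its solution set. Parts (a) and (d) of Theorem 1 give the hardness of (a).

For (b), add a variable $\zeta$ and consider the quadratic system

$$\zeta(1-\zeta)=0,\qquad(1-\zeta)\xi_j=0\quad\forall j,\qquad p_k(\xi)=(1-\zeta)p_k(0)\quad\forall k.$$

Its solution set in $[-1,1]^{d+1}$ is $\{(0,0)\}\cup(S\times\{1\})$. Apply Theorem 1 to this set with $\varphi=\zeta$, and let $q^0=\Psi(0,0)$. This is a rational strict local solution, computable in polynomial time. It can be improved if and only if $S\ne\emptyset$. □

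Part (a) concerns the standing assumption of [10] and the starting point that its lower bounding algorithm requires. Together with Proposition 2(a), it gives an exact threshold: the question is decidable in polynomial time with no idle plant, and it is $\exists\mathbb R$-complete with one. In particular, it is not in NP unless $\mathrm{NP}=\exists\mathbb R$.

Part (b) concerns upper bounds. Unless $\mathrm{NP}=\mathrm{coNP}$, no bounding procedure can always certify a given rational global solution by a certificate of polynomial size that is checkable in polynomial time.

The last consequence needs no complexity assumption.

**Corollary 3.** *For every $\delta\in(0,1)$ and $d\ge1$, there is a linear Cournot game with $O(d)$ firms and markets whose Pareto improvements form $2^d$ connected components. Each component contains exactly one local solution, and the values of these solutions are distinct. The lower bounding algorithm of* [10, Section 5.2] *never leaves the component in which it starts.*

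*Proof.* Apply Theorem 1 to $S=\{-1,1\}^d$ and $\varphi=\sum_j2^{-j}\xi_j$. Proposition 3 uses $O(d)$ variables and equations for these data. Each step of the algorithm chooses its next iterate from a convex subset of $\Omega_\delta$ that contains the current one, so consecutive iterates lie in the same component. □

## 7. Conclusion

We have shown that the convexity established in [10] for one market does not extend to an unrestricted number of markets. With linear demand, constant unit costs and a single idle plant, the collusive optimization problem reproduces every polynomial program over a compact basic semialgebraic set. Without idle plants, the first-order test for a Pareto improvement is exact.

The results concern stationary outputs sustained by reversion to the Nash equilibrium, and the numbers of firms and markets grow with the program being encoded. The construction also has two markets in which every firm has a plant. We do not know whether universality persists when every market is a duopoly.
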